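# When Ground Mutual Exclusion Proofs Lift: A Trichotomy for Temporal STRIPS Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a mutual exclusion proof found on ground instances is valid for an entire temporal planning domain. Our domains are typed and quantifier-free, with positive conditions, dense time and self-overlapping actions. A proof is an inductive set of mutexes. These may have any width, depend on the initial state and constrain the ages of running actions.

For each family of invariant templates and each sufficiently large arity bound, we ask how large a proof on fixed test instances with $N$ objects can be while still guaranteeing invariance in all instances. The threshold is exponential in a power of $N$, quasi-polynomial, or at most polynomial. Two syntactic checks on the templates decide which case holds.

In the first two cases, the *acyclic* families, every proof on suitable test instances that is below a bound of the corresponding order contains a lifted proof. Hence a domain has polynomial-size ground proofs exactly when it has a lifted one. We also give a synthesis algorithm that is complete at every fixed width. For every cyclic family, the equivalence fails and the synthesis problem is undecidable from width two.

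## 1. Introduction

This paper studies how much is lost by proving mutual exclusion invariants at the lifted level. Consider the Floortile domain, in which a tile is clear, painted or occupied by a robot, but never two of these at once. Given one floor, a ground prover can establish this by listing sets of atoms and running actions that never hold together. The list says nothing about other floors, and it may rely on accidents such as the number of robots or their initial positions. We show that, on a suitable test instance, relying on such accidents is exponentially expensive. Every shorter list contains a proof for all floors.

Bernardini, Fagnani and Smith (2017) give sufficient conditions, checked on action schemas, for a template to be invariant in a temporal domain. They observe that the ground synthesis of Rintanen (2014) is slower but tends to find more, because it has access to the ground actions and the initial state. This raises the question of whether the advantage belongs to particular algorithms or to ground reasoning itself. We answer it for proofs made of mutexes, and for every family of templates in which no template repeats a relation.

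### 1.1 Motivations

Mutual exclusion invariants supply the state variables of many planners (Helmert, 2009) and of partially ground SAT encodings (Filipe and Behnke, 2026). A lifted proof is computed once per domain, whereas a ground proof is recomputed for each instance. When lifted synthesis fails, it is therefore useful to know whether any efficient ground method could succeed.

A second motivation is domain validation. Designers debug a domain on a few instances and hope that the outcome is representative. Our results say when the size of the proofs justifies that hope.

### 1.2 Contributions of the paper

All results concern typed, quantifier-free domains with positive conditions and no numeric fluents, and proofs that are inductive sets of mutexes.

- For acyclic template families and bounded arity, we construct test instances that do not depend on the actions. Every sufficiently small ground proof for them contains a lifted proof (Theorem 13).
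- We prove upper bounds on the size up to which this is possible. They yield a trichotomy over all families (Theorem 8).
- We show that polynomial-size ground proofs and lifted proofs exist for the same domains exactly when the family is acyclic (Corollary 17).
- We decide, for acyclic families, whether all instances have a proof of a given width $w\ge2$ (Theorem 18). For each cyclic family this is undecidable (Theorem 16).

### 1.3 Organisation of the paper

Sections 2 and 3 define tasks, templates and certificates. Section 4 classifies the families and states the trichotomy. Section 5 gives the lifting results, Section 6 their limits and Section 7 the algorithm. Sections 8 and 9 discuss related and future work. The longer proofs are in the Appendix.

## 2. Canonical Form of Planning Tasks

### 2.1 Domains and instances

We fix a finite set of disjoint types. Relations and action schemas have typed arguments, and there are no constants. As in Bernardini et al. (2017), grounding is injective. We also take the arguments of an atom to be distinct, which can be arranged by introducing one relation for each pattern of equal arguments.

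A *snap action* consists of finite sets of positive preconditions, add effects and delete effects. An instantaneous schema is a snap action. A durative schema has a start snap, an end snap, positive over-all conditions and a duration interval $[L,U]$ with rational $0<L\le U$. The *arity* of a domain is the largest number of arguments of a relation or schema. An *instance* is a finite set of objects with an initial state.

### 2.2 Configurations and steps

We execute PDDL2.1 plans (Fox and Long, 2003) one snap at a time. A snap *accesses* its atoms in the modes read, add and delete. Two snaps interfere if they access one atom in different modes. We enforce non-interference with *permissions* $\mathrm{may}(m,p)$, one for each mode $m$ and atom $p$. Similar locks are used by Micheli et al. (2026).

A *configuration* consists of a set of atoms and permissions, and a finite multiset of *running actions* $(a,t)$. Here $a$ is a ground durative action and $t\in[0,U_a]$ is its age. All of these are called *items*. The initial configuration consists of the initial state and all permissions.

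*Firing* a snap requires its preconditions and the permission for each of its accesses. It applies the deletes and then the adds. For each access $(m,p)$, it also removes $\mathrm{may}(m',p)$ for both $m'\ne m$. There are four kinds of *step*:

1. Fire an instantaneous action.
2. Fire the start of $a$ and insert $(a,0)$.
3. Fire the end of $a$ and remove one item $(a,t)$ with $t\ge L_a$.
4. Let $\delta>0$ time units pass and restore all permissions. This requires the over-all conditions of all running actions, and no age may exceed its upper bound.

Every valid plan gives a sequence of steps, where two occurrences of a snap count separately. Actions may overlap with themselves.

For a set $Y$ of objects, $\sigma|Y$ denotes the items of $\sigma$ whose objects all lie in $Y$.

**Lemma 1 (Locality).** *Let $\sigma\to\sigma'$ be a step whose action, if any, has its objects in $Y$. Let $f$ be a type-preserving injection of $Y$ into the objects of another instance. Then the renamed step leads from $f(\sigma|Y)$ to a configuration that contains $f(\sigma'|Y)$.*

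*Proof.* A snap requires and changes only items over its own objects. For a delay, the over-all conditions of the actions in $\sigma|Y$ are in $\sigma|Y$. ∎

## 3. Templates and Certificates

**Definition 2 (Template).** A *template* has a list of typed *fixed arguments* and a set of *components* with distinct relations. A component consists of a relation, at most one *counted* position, and a type-preserving bijection between the other positions and the fixed arguments. Two distinct atoms *conflict* if their relations occur in one template and they give the same objects to its fixed arguments.

We fix a finite non-empty family $\mathcal T$ of templates, omitting any that produce no conflicts. A state or configuration is *legal* if no two of its atoms conflict. All initial states are assumed legal.

The family is *invariant* for a domain if all reachable configurations of all instances are legal. This implies legality along valid plans, which is the notion of Bernardini et al. Our counterexamples to invariance are complete valid plans, so the results hold under either reading.

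**Definition 3 (Mutex).** A *mutex* consists of finitely many atoms and permissions, ground durative actions $a_1,\dots,a_j$, and an arbitrary set $Z\subseteq\mathbb R^j$. A configuration *violates* it if it contains those atoms and permissions, together with distinct occurrences $(a_i,t_i)$ such that $(t_1,\dots,t_j)\in Z$. The *width* of a mutex is its number of items.

When $Z$ is not mentioned, it is $\mathbb R^j$. A configuration *satisfies* a set of mutexes if it violates none of them. Removing items preserves satisfaction.

**Definition 4 (Ground certificate).** A *ground certificate* for an instance is a finite set $C$ of mutexes such that:

- (C1) the initial configuration satisfies $C$;
- (C2) every step from a configuration satisfying $C$ leads to one satisfying $C$;
- (C3) every configuration satisfying $C$ is legal.

Its *size* is the number of its mutexes.

**Definition 5 (Lifted certificate).** A *lifted certificate* for a domain is a finite set of pairs $(\mu(\bar x),\varphi(\bar x))$. Here $\mu$ is a mutex over variables, and the *guard* $\varphi$ is a first-order formula about the initial state. In every instance, the mutexes $\mu(\bar o)$ with $\bar o$ distinct and $\varphi(\bar o)$ true must form a ground certificate.

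A lifted certificate proves invariance and gives ground certificates of polynomial size.

**Example 1 (Floortile domain).** With counted arguments in brackets, take the templates

$$\{\text{robot-at}([r],t),\ \text{painted}(t,[c]),\ \text{clear}(t)\},\quad\{\text{robot-at}(r,[t])\},\quad\{\text{robot-has}(r,[c])\}.$$

For each template and each value of its fixed argument, collect its atoms and the running actions whose ends add one of them. Declare any two such items mutex, including two copies of one action. Each of these actions consumes one of the atoms at its start, so we obtain a lifted certificate without guards. This is the type (a) argument of Bernardini et al.

**Example 2.** Take the template $\{p,q,r\}$ and two actions. Action $A$ requires $p$ at its start, lasts 1, and replaces $p$ by $q$ at its end. Action $B$ requires $q$ at its start, lasts 2, and replaces $q$ by $r$ at its end. A certificate consists of the three pairs of atoms, $\{p,B\}$, $\{r,A\}$, and $\{A,B\}$ with $B$ older than $A$. If the durations are exchanged, invariance fails. Certificates can therefore exploit metric time.

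## 4. Classification of Template Families

A relation is a *pointer* if some component counts one of its positions. It is a *flag* if it occurs in $\mathcal T$ and is not a pointer. All other relations are *free*, and a domain may have any number of them.

**Definition 6 (Acyclic and thin families).** A *link* is a triple $(r,i,j)$, where $j$ is a counted position of $r$ in some component and $i\ne j$ is another position.

The *link graph* has an arc from $(r,i,j)$ to $(r',i',j')$ if position $j$ of $r$ and position $i'$ of $r'$ have the same type, unless the arc is *blocked*. It is blocked if some template has exactly one fixed argument, which is at position $j$ of $r$ and at position $i'$ of $r'$.

The family is:

- *acyclic* if the link graph has no directed cycle or loop, and *cyclic* otherwise;
- *thin* if all pointers have arity at most two, and no template with two or more fixed arguments contains two flags.

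Only arcs between binary relations can be blocked. An arc is blocked exactly when two atoms that meet only in the indicated positions conflict.

**Example 3.** The Floortile family has four links. Its only arc goes from the tile-to-robot link to the robot-to-colour link, so it is acyclic and thin. The Parcprinter template containing $\text{hasimage}(\mathit{sheet},\mathit{side},[\mathit{image}])$ is acyclic but not thin. The template $\{\text{on}(x,[y])\}$ over crates is cyclic.

A *layout* is a finite set of objects with a legal set of pointer and flag atoms. For a domain $D$ and a layout $I$, the instance $D[I]$ is obtained by making all free atoms true. This is the most demanding choice, since a certificate for $D[I]$ remains one when initial atoms are removed.

**Definition 7 (Threshold).** Fix an arity bound $k$. A *test suite* is a finite set of layouts. It is *$S$-sound* if $\mathcal T$ is invariant for every domain $D$ of arity at most $k$ such that $D[I]$ has a ground certificate of size at most $S$ for each $I$ in the suite. The *threshold* $\tau(N)$ is the supremum of the $S$ for which some suite with at most $N$ objects in total is $S$-sound.

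**Theorem 8 (Trichotomy).** *For every $\mathcal T$ there is $k_0$ such that, for each $k\ge k_0$, some $\varepsilon>0$ and all large $N$:*

1. *if $\mathcal T$ is acyclic and thin, then $2^{N^{\varepsilon}}\le\tau(N)\le 2^N N^{O(1)}$;*
2. *if $\mathcal T$ is acyclic and not thin, then $2^{(\log N)^{1+\varepsilon}}\le\tau(N)\le 2^{O(\log^2N)}$;*
3. *if $\mathcal T$ is cyclic, then $\tau(N)\le N^{O(1)}$.*

Logarithms are binary, and the constants depend only on $\mathcal T$ and $k$. The lower bounds follow from Theorem 13, and the upper bounds from Section 6.

## 5. Conditions for Lifting a Certificate

### 5.1 Closed sets and embeddings

We call pointers and flags *tracked*, with one exception: in a thin family, flags of arity at least two are untracked. An atom of an untracked flag can conflict only with pointer atoms that have the same set of arguments. A layout is *full* if it contains every untracked flag atom that conflicts with none of its atoms. Any layout can be made full.

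**Definition 9 (Closure).** A set $X$ of objects of a layout is *closed* if, for every true atom and every counted position of its relation, $X$ contains the argument in that position whenever it contains all the others. The least closed superset of $X$ is $\mathrm{cl}(X)$. The *root* is $\mathrm{cl}(\emptyset)$, with its tracked atoms. An *embedding* is a type-preserving bijection between closed sets of two layouts that preserves and reflects tracked atoms.

For a mutex $\mu$, we write $\mathrm{cl}(\mu)$ for the closure of its objects.

**Proposition 10.** *Let $I$ be a full layout, let $D$ have arity at most $k$, and let $C$ be a ground certificate for $D[I]$. Let $\mathcal F$ be a family of closed sets of $I$ that contains the root and all closed subsets of its members. Put $C^*=\{\mu\in C:\mathrm{cl}(\mu)\in\mathcal F\}$. Suppose that:*

> *(E) If $X$ is the root or $X=\mathrm{cl}(\mu)$ with $\mu\in C^*$, $g$ embeds $X$ in a layout $J$, and $W$ is a set of at most $k+1$ objects of $J$, then $g^{-1}$ extends to an embedding of $\mathrm{cl}(g(X)\cup W)$ onto a member of $\mathcal F$.*

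*Then every instance whose layout $J$ has a root isomorphic to that of $I$ has the ground certificate*

$$C_J=\{g(\mu):\mu\in C^*,\ g\text{ embeds }\mathrm{cl}(\mu)\text{ in }J\}.$$

*Proof.* We first establish a transfer property: if $\sigma$ satisfies $C_J$ and $f$ embeds a closed set $Y$ onto a member of $\mathcal F$, then $f(\sigma|Y)$ satisfies $C$. Indeed, suppose that it violates $\mu\in C$. Then $\mathrm{cl}(\mu)\subseteq f(Y)$, so $\mu\in C^*$, and $\sigma$ violates $f^{-1}(\mu)\in C_J$.

(C1) Suppose that the initial configuration violates $g(\mu)$. Then $\mu$ has no running actions. Its tracked atoms hold in $I$ because $g$ is an embedding. Its untracked flag atoms hold because $J$ is legal and $I$ is full. Its free atoms and permissions hold initially in $D[I]$. This contradicts (C1) for $C$.

(C2) Suppose that $\sigma$ satisfies $C_J$, that $\sigma\to\sigma'$, and that $\sigma'$ violates $g(\mu)$. Apply (E) with $W$ the objects of the step, obtaining an embedding $f$ of a set $Y$. Then $f(\sigma|Y)$ satisfies $C$. By Lemma 1 it has a successor that violates $f(g(\mu))=\mu$. This contradicts (C2) for $C$.

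(C3) Suppose that $\sigma$ satisfies $C_J$ and contains two conflicting atoms. They involve at most $k+1$ objects. Applying (E) to the root gives an illegal configuration that satisfies $C$, a contradiction. ∎

For a fixed $\mu$, the statement that an assignment extends to an embedding of $\mathrm{cl}(\mu)$ is first-order. It can therefore serve as a guard.

Condition (E) says that the mutexes we keep leave room for one more action. When the certificate ignores the initial state, counting alone provides this room.

**Proposition 11.** *Let $\mathcal T$ be any family, let $D$ have arity at most $k$, and take $n$ objects of each type. Suppose that $C$ is a ground certificate for every legal initial state on these objects, and that*

$$(|C|+1)\sum_{j\le k}\binom nj<2^n.$$

*Then a subset of $C$, with objects read as variables, is a lifted certificate without guards.*

*Proof.* Number the objects of each type from 1 to $n$. The *support* of a mutex is the set of numbers of its objects. By the inequality, some $M\subseteq\{1,\dots,n\}$ is not of the form $A\cup B$ with $A$ empty or a support and $|B|\le k$. Thus $|M|\ge k+1$, and every support inside $M$ misses at least $k+1$ elements of $M$.

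Keep the mutexes supported in $M$. Repeat the preceding proof without taking closures, using all type-preserving injections and letting $\mathcal F$ consist of the sets of objects numbered in $M$. The spare numbers give (E). For (C1), if a renaming of $\mu$ were violated initially, then $\mu$ would itself be violated in some legal initial configuration. ∎

Without the initial state, grounding can thus surpass lifted certificates only at exponential cost.

### 5.2 Test suites for acyclic families

A pointer is *two-way* if at least two of its positions are counted somewhere in $\mathcal T$, and *one-way* otherwise. The *blocks* of a layout are its connected components under two-way atoms.

A *slot* is a tracked relation that is not two-way, together with distinct objects in all positions except the counted one, if any. These objects are its *keys*. In a layout a slot holds at most one atom, whose counted argument, if any, is the slot's *value*. Let $\kappa\ge1$ bound the number of keys of a slot, with $\kappa=1$ for thin families.

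**Lemma 12.** *Let $\mathcal T$ be acyclic. There are constants $h$ and $K$, and an assignment of ranks in $\{0,\dots,h\}$ to the objects of each layout, such that:*

1. *two-way pointers are binary, and blocks have at most $K$ objects;*
2. *rank is constant on blocks and preserved by embeddings, and the value of a slot has lower rank than each of its keys;*
3. *if $X$ has $g_j$ objects of rank $j$ and $\mathrm{cl}(X)$ has $s_j$ objects of rank at least $j$, then $s_j\le K(g_j+1+s_{j+1}^{\kappa})$.*

In particular, there are finitely many roots up to isomorphism. If every template has a fixed argument, there is only the empty root.

**Theorem 13.** *Let $\mathcal T$ be acyclic and fix $k$. For some $\varepsilon>0$, put $S=2^{N^\varepsilon}$ if $\mathcal T$ is thin and $S=2^{(\log N)^{1+\varepsilon}}$ otherwise. For all large $N$ there is a test suite with at most $N$ objects, and one layout per root, with the following property.*

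*Let $D$ be any domain of arity at most $k$, and suppose that each $D[I]$ has a ground certificate of size at most $S$. Then $D$ has a lifted certificate. It is obtained by selecting some of the given mutexes, replacing their objects by variables and adding the guards of Proposition 10.*

The proof builds a random layout in which higher ranks are much more populous than lower ones, and then samples a subset of its objects. The sample realises every small extension. A small certificate is unlikely to have a mutex with many objects inside the sample. These two facts give (E).

## 6. Limits of Lifting

We now construct domains that pass a given test suite although $\mathcal T$ is not invariant for them. Free atoms may all be true initially, so the constructions rely on durative actions. An action that deletes an atom at its start and requires it at its end can finish only if the atom is added in between.

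An *alarm* is a durative schema whose end adds two conflicting atoms over its parameters. In our domains no other effect touches a pointer or a flag. Every certificate below includes the *basic mutexes* $\{p\}$, for the pointer and flag atoms $p$ that are false in the layout. There are $N^{O(1)}$ of them. They give (C3), and they are preserved as long as no alarm can end. Throughout, $k$ is sufficiently large in terms of $\mathcal T$.

**Proposition 14.** *For every family, $\tau(N)\le2^NN^{O(1)}$.*

*Proof.* Use a free unary relation $\mathit{fresh}$ and free nullary relations $c_0,\dots,c_{N+1}$. For $1\le i\le N+1$, the instantaneous action $\mathit{step}_i(x)$ requires $c_{i-1}$ and $\mathit{fresh}(x)$, deletes $\mathit{fresh}(x)$ and adds $c_i$. The alarm deletes $c_1,\dots,c_{N+1}$ at its start and requires $c_{N+1}$ at its end. With enough fresh objects it can end, so invariance fails.

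Consider a layout with $n\le N$ objects of the type of $x$. For each ground alarm $a$ and each $i\ge1$, take the mutexes

$$\{a,c_i\}\cup\{\mathit{fresh}(o):o\in X\},\qquad|X|=\max(0,n-i+1).$$

Starting an alarm violates none of them. Suppose that $\mathit{step}_i(o)$ newly violates the one given by $i$ and $X$. Then $o\notin X$, which is impossible for $i=1$. For $i>1$, the previous configuration contained $a$, $c_{i-1}$ and $|X|+1$ fresh objects, so it already violated a mutex. Finally, $\{a,c_{N+1}\}$ is a mutex, so no alarm can end. ∎

**Proposition 15.** *If $\mathcal T$ is acyclic and not thin, then $\tau(N)\le2^{O(\log^2N)}$.*

Here the domain searches for a pattern on $O(\log N)$ objects that the test suite omits.

**Theorem 16.** *Let $\mathcal T$ be cyclic. Then:*

1. *$\tau(N)\le N^{O(1)}$;*
2. *some domain has a ground certificate of width two and polynomial size in every instance, but has no lifted certificate;*
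3. *for each $w\ge2$, it is undecidable whether every instance of a given domain has a ground certificate of width at most $w$.*

These results complete Theorem 8. They also answer the question of the Introduction.

**Corollary 17.** *A family is acyclic if and only if every domain with polynomial-size ground certificates in all instances has a lifted certificate. If the family is acyclic and thin and a domain has no lifted certificate, then, for some $\varepsilon>0$ and all large $N$, some instance with at most $N$ objects has no ground certificate of size at most $2^{N^\varepsilon}$.*

*Proof.* Both values of $S$ in Theorem 13 eventually exceed every polynomial. The converse is Theorem 16(2). The last statement is the contrapositive of Theorem 13. ∎

## 7. A Synthesis Algorithm Complete at Every Width

Let $\mathcal T$ be acyclic and $w\ge2$. A *view* of a configuration is a sub-configuration with at most $w$ items, together with the closure of its objects in the initial layout and the tracked atoms on that closure. Views are taken up to isomorphism. By Lemma 12, a domain has finitely many views if ages are ignored. The algorithm works as follows:

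1. Put in $V$ the views of all initial configurations.
2. Whenever $\sigma\to\sigma'$ and all views of $\sigma$ are in $V$, add all views of $\sigma'$. Repeat until nothing changes.
3. If a view in $V$ has two conflicting items, report failure. Otherwise output the views outside $V$ as guarded mutexes.

**Theorem 18.** *For acyclic $\mathcal T$, this procedure is effective and terminates. It outputs a lifted certificate of width at most $w$ if and only if every instance has a ground certificate of width at most $w$.*

A failure is therefore conclusive. On some instance, no prover restricted to mutexes of width $w$ can succeed, even with the initial state and arbitrary constraints on ages.

## 8. Related Work

### 8.1 Lifted invariant synthesis

Templates with counted arguments are used by Helmert (2009) for classical domains and by Bernardini et al. (2017) for temporal ones. Fišer (2020) infers lifted fact-alternating mutex groups. These methods check sufficient conditions for invariance.

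The closest planning result is that of Rintanen (2017), who computes schematic invariants of bounded length from a grounding with few objects. Proposition 10 uses the same observation that one action involves few objects. Theorem 13, however, assumes neither a bound on width nor any symmetry of the certificate, and its conclusion covers all legal initial states.

### 8.2 Ground invariant synthesis

The fixpoint mutexes of Graphplan (Blum and Furst, 1997) and of $h^m$ (Haslum and Geffner, 2000) satisfy (C1) and (C2). Eriksson et al. (2017) use inductive sets as certificates of unsolvability. Rintanen (2014) computes timed two-literal clauses. These may contain positive literals and so are not all mutexes in our sense. Exact reachability with dense time and self-overlap is undecidable even for ground tasks (Gigante et al., 2022).

### 8.3 Parameterised verification

Generalising invariants from small instances goes back to Pnueli et al. (2001). It is pursued for clausal proofs by Dooley and Somenzi (2016) and by Goel and Sakallah (2021). These methods propose a generalisation and then check it, while Lotan et al. (2024) prove cutoffs by simulation. In our setting, the size of a proof guarantees that a generalisation exists.

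The algorithm of Section 7 adapts the view abstraction of Abdulla et al. (2013). Its completeness against instance-specific certificates is the new part.

### 8.4 Proof complexity and databases

Riis (2001) and Dantchev and Riis (2003) prove gaps between polynomial and exponential size for resolution proofs of first-order principles. Eliminating wide clauses by passing to a random sub-universe is an idea from that literature. Extension properties of random structures are classical (Fagin, 1976). The link graph resembles the dependency graphs of Fagin et al. (2005). Theorem 16(3) adapts the use of functional dependencies to make Datalog problems undecidable (Abiteboul and Hull, 1988).

## 9. Conclusions and Future Work

For mutex proofs in temporal STRIPS, the power of ground reasoning is determined by the templates. If they are acyclic, polynomial-size ground proofs establish invariance for no more domains than lifted proofs do. If they are cyclic, a ground proof can follow long chains in the initial state, and no first-order guard can replace it.

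The bounds are asymptotic, and we have not tried to make the test suites small enough for practice. The exact exponents in Theorem 8 remain open. Our results do not cover clauses with positive literals, quantified conditions and effects, or numeric fluents.

## Appendix: Proofs

Below, $K$ denotes constants that depend only on $\mathcal T$ and $k$.

### Proof of Lemma 12

(1) Suppose that $r$ has counted positions $i\ne j$ and arity at least three. Then $(r,i,j)$ and $(r,j,i)$ form a cycle, because neither arc can be blocked. Hence two-way pointers are binary.

Consecutive atoms on a simple path of true two-way atoms do not conflict, so their links form a walk in the link graph. Such paths therefore have bounded length. Degrees are also bounded, since two atoms of one two-way relation conflict if they have the same object in the same position. Thus blocks have bounded size. Note that a set is closed exactly when it is a union of blocks and contains the value of every slot whose keys it contains.

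(2) Say that a link $(r,i,j)$ with $r$ one-way *leaves* a block $B$ at $u\in B$ in either of two cases:

- $r$ is binary and some true $r$-atom has $u$ in position $i$;
- $r$ has arity at least three and $u$ has the type of position $i$.

The rank of $B$ is the largest number of vertices on a path of the link graph that starts at a link leaving $B$. It is 0 if no link leaves $B$. It is determined inside any closed set containing $B$, so embeddings preserve it.

Let a slot of $r$ have key $u$ in position $i$ and value $v$ in position $j$. Then $\ell=(r,i,j)$ leaves the block of $u$, so $u$ has rank at least 1. Let $\ell'$ leave the block of $v$ at $u'$. Let $m_1,\dots,m_p$ be the links along a simple two-way path from $v$ to $u'$. We claim that $\ell,m_1,\dots,m_p,\ell'$ is a walk.

Its first arc is not blocked, for otherwise $r$ would be binary with position $i$ counted, and hence two-way. Any later blocked arc would join two binary links that are witnessed by distinct true atoms, and those atoms would conflict. This proves the claim, so $u$ has higher rank than $v$.

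(3) A block of rank $j$ in $\mathrm{cl}(X)$ either meets $X$ or contains the value of a slot whose keys lie in $\mathrm{cl}(X)$. By (2), those keys have rank above $j$. There are at most $K(1+s_{j+1}^\kappa)$ such slots. ∎

### Proof of Theorem 13

Fix a root $R$. We use integers $n_0\le\dots\le n_h$, bounds $t_0\ge\dots\ge t_h\ge1$ with $t_{h+1}=0$, and

$$c_j=\lceil2\log(2S)/\log n_j\rceil.$$

For a sufficiently small constant $\eta>0$, they will satisfy, for all $i$ and $j$,

$$t_0^{\kappa-1}+\sum_{j<i}t_{j+1}^{\kappa-1}\log n_j\le\eta\log n_i,\tag{P1}$$

$$t_0^\kappa\log N\le\eta\,n_0^{1/4},\tag{P2}$$

$$c_j+t_{j+1}^\kappa\le\eta\,t_j.\tag{P3}$$

We choose them in Step 5.

*Step 1: the random layout.* A *shape* is the isomorphism type of a block with its two-way atoms. There are finitely many, including a singleton of each type. Take $R$, with its objects labelled by their ranks. For each shape and each $j$, add $n_j$ disjoint *copies* of the shape, labelled $j$.

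A slot with all keys in $R$ proposes what it holds in $R$. Every other slot acts independently and proposes nothing with probability $1/2$. Otherwise:

- a flag slot proposes its atom;
- a pointer slot picks a uniform label, then a uniform object of that label and of the required type. It proposes the atom with this value, or nothing if the object is one of its keys.

The *candidates* are the two-way atoms and the proposed atoms. To obtain $I$, remove every candidate that conflicts with another candidate and make the result full.

Independently, let $M$ consist of $R$ and of each copy labelled $j$ with probability $n_j^{-1/2}$.

*Step 2: clean sets.* A set $X\subseteq M$ is *clean* if:

- it is a union of $R$ and of copies;
- every atom proposed by a slot with keys in $X$ lies inside $X$;
- the candidates inside $X$ form a legal layout in which ranks equal labels.

Suppose that a candidate inside a clean $X$ conflicts with a candidate $\beta$. Then all arguments of $\beta$, except possibly one in a counted position, lie in $X$. By the first two conditions $\beta$ lies inside $X$, contradicting the third. So no candidate inside $X$ is removed, and $X$ is closed in $I$.

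It follows that $R$ is clean and is the root of $I$, and that closed subsets of clean sets are clean. We take $\mathcal F$ to be the family of clean sets.

*Step 3: adding one block.* A layout is *small* if it has at most $t_j$ objects of rank at least $j$, for every $j$. A *request* consists of a union $X$ of $R$ and of copies, and a small layout $Y$ of tracked atoms on $X\cup B$. Here $B$ is one block of new objects, and $X$ is closed in $Y$. The request *fails* if $X$ is clean and $Y$ agrees with $I$ on $X$, but no embedding of $Y$ onto a clean set fixes $X$ pointwise.

Condition on the proposals of the slots with keys in $X$ and on the membership in $M$ of the copies in $X$. These determine whether $X$ is clean and agrees with $Y$. Assume that it is and does, and let $i$ be the rank of $B$.

At least $n_i-t_0\ge n_i/2$ copies $B'$ outside $X$ have label $i$ and the shape of $B$. Identify each with $B$. Such a copy meets the request if it belongs to $M$ and every slot with keys in $X\cup B'$, at least one of them in $B'$, proposes what $Y$ prescribes. These events are independent for different copies.

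At most $Kt_0^{\kappa-1}$ slots are involved for one copy. A slot with no prescribed value is correct with probability at least $1/2$. A prescribed value has some rank $j<i$, so it lies in $X$ and has label $j$. It is proposed with probability at least $1/(Kn_j)$. The keys of its slot have rank above $j$, so there are at most $Kt_{j+1}^{\kappa-1}$ slots of this kind. By (P1), a copy succeeds with probability at least

$$n_i^{-1/2}\;2^{-Kt_0^{\kappa-1}}\prod_{j<i}(Kn_j)^{-Kt_{j+1}^{\kappa-1}}\ \ge\ n_i^{-3/4}.$$

A request therefore fails with probability at most $\exp(-n_0^{1/4}/2)$.

A request that can fail is specified by $X$, the shape of $B$ and the contents of the slots. There are at most $\exp(Kt_0^\kappa\log N)$ of them. By (P2), the probability that some request fails is below $1/2$. We can therefore fix the proposals so that this remains true over the choice of $M$ alone. This fixes $I$, without reference to any domain.

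*Step 4: avoiding large mutexes.* Let $C$ be a certificate for $D[I]$ with $|C|\le S$. A mutex that meets at least $c_j$ copies labelled $j$ lies inside $M$ with probability at most $n_j^{-c_j/2}\le1/(2S)$. So there is an $M$ for which no request fails and every mutex inside $M$ meets fewer than $c_j$ copies of each label $j$. Fix this $M$.

We verify (E). If $\mathrm{cl}(\mu)$ is clean, then $\mu$ has at most $Kc_j$ objects of rank $j$. In both cases of (E), the set $Y=\mathrm{cl}(g(X)\cup W)$ is therefore the closure of a set with at most $Kc_j+k+1$ objects of each rank $j$. By Lemma 12(3), (P3) and downward induction on $j$, the layout on $Y$ is small.

Add the blocks of $Y\setminus g(X)$ to $g(X)$ in order of increasing rank. Each intermediate set is closed, because a slot with a key in the new block has its value, if any, in a block of lower rank. Each addition is thus a request, and none fails. This proves (E).

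Apply Proposition 10 to the layout of each root. Embeddings map roots onto roots, so in any instance only the mutexes from the matching layout are instantiated. The guarded mutexes together form a lifted certificate.

*Step 5: the parameters.* If $\mathcal T$ is thin, then $\kappa=1$. For a large integer $n$ and $q=\lceil4/\eta\rceil$, put

$$n_j=n^{q^j},\qquad\log S=n^{1/5},\qquad t_j=(2/\eta)^{h+1-j}n^{1/5}.$$

The suite has $\Theta(n^{q^h})$ objects. Take the largest $n$ for which this number is at most $N$. Condition (P1) holds because $\sum_{j<i}\log n_j\le(2/q)\log n_i$. Condition (P2) holds because $n^{1/5}\log n=o(n^{1/4})$. Condition (P3) holds because $c_j\le n^{1/5}$. Moreover $\log S=N^{\Omega(1)}$.

Otherwise, set $e_h=0$ and $f_{h+1}=0$, and define downwards

$$f_j=\kappa f_{j+1}+e_j+2,\qquad e_{j-1}=e_j+\kappa f_j+1.$$

With $d=e_0+\kappa f_0+1$ and a large integer $u$, put

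$$\log n_j=u^{d-e_j},\qquad\log S=u^{d+1},\qquad t_j=u^{f_j}\quad(j\le h).$$

The suite has $\Theta(2^{u^d})$ objects. Take the largest $u$ for which this number is at most $N$.

We have $t_0^{\kappa-1}\le(\log n_0)/u$ and $t_{j+1}^{\kappa-1}\log n_j\le(\log n_{j+1})/u$, which give (P1). In (P2), the left side is polynomial in $u$ and the right side is at least exponential. Finally, $c_j=O(u^{e_j+1})$ gives (P3). For large $N$, $\log S\ge(\log N)^{1+1/(2d)}$. ∎

### Proof of Proposition 15

*A missing pattern.* Take variables $x_1,\dots,x_m$ and $y_1,\dots,y_m$, and a tuple $\bar z$ for the remaining arguments. For $b\in\{0,1\}$, define atoms $\alpha_{ij}^b$ as follows.

- If some pointer $r$ has arity at least three, put $\alpha^b_{ij}=r(x_i,y_j,\bar z,w_b)$. The new variable $w_b$ is in the counted position, which is unique by Lemma 12.
- Otherwise, a template with at least two fixed arguments contains flags $r_0,r_1$. Put $\alpha^b_{ij}=r_b(x_i,y_j,\bar z)$, ordering the arguments as in the template.

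Each binary $m\times m$ matrix $\beta$ gives a pattern $P_\beta=\{\alpha_{ij}^{\beta_{ij}}\}$. Every pattern is legal. In the first case its atoms have different keys. In the second case they are flag atoms with different sets of arguments.

A *match* of $P_\beta$ is an assignment of objects to the variables, not necessarily injective, that makes its atoms true. In the first case it must also separate $w_0$ from $w_1$. Since $\alpha^0_{ij}$ and $\alpha^1_{ij}$ conflict, an assignment matches at most one pattern.

A suite with at most $N$ objects admits at most $N^{2m+k}$ assignments. For some $m=O(\log N)$ this is less than $2^{m^2}$, so some pattern $P$ has no match in the suite.

*The domain.* There is one *check* $e$ for each atom of $P$, with the variables of that atom. In the first case there is one more check, with variables $w_0,w_1$ and no atom. Every schema has its own free nullary *token*, which it requires and deletes when it fires or starts. The schemas are as follows.

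- Each check $e$ is instantaneous. It requires its atom and adds $\mathit{done}_{e,v}(v)$ for each of its variables $v$.
- For each variable $v$, the action $\mathit{pick}_v(x)$ lasts 1. Its start deletes $\mathit{done}_{e,v}(x)$ for all checks $e$ containing $v$. Its end requires these atoms and adds $\mathit{ok}_v$.
- The alarm lasts 2. It deletes all $\mathit{ok}_v$ at its start and requires them at its end.

On a layout containing $P$, start the alarm and the picks, fire the checks, and end the picks and then the alarm. Thus invariance fails.

*The certificate.* Fix a layout of the suite. Call a configuration $\sigma$ *good* if it meets three requirements. First, it satisfies the basic mutexes. Second, for each durative schema it contains at most one item among the token and the running instances. Third, there is a partial map $\lambda$ from checks to their ground instances, with atoms true in the layout, such that:

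- (a) if the token of $e$ is in $\sigma$, then $\lambda(e)$ is undefined;
- (b) if $\mathit{pick}_v(o)$ is running and $\mathit{done}_{e,v}(o)\in\sigma$, then $\lambda(e)$ is defined and assigns $o$ to $v$;
- (c) if an alarm is running and $\mathit{ok}_v\in\sigma$, then $\lambda(e)$ is defined for all $e$ containing $v$, and these instances agree on $v$.

The initial configuration is good, with $\lambda$ empty. When a check fires, (a) allows us to extend $\lambda$ by the fired instance, which preserves (a)–(c). A start deletes the atoms that could break (b) or (c). The end of a pick preserves (c) because of (b). Delays change nothing relevant. An alarm cannot end, since (c) would give a match of $P$. So every step preserves goodness, as does the removal of items.

A configuration that is not good contains a sub-configuration that is not good and is a single atom, a pair, or a *skeleton*. A skeleton has at most one running instance per durative schema, some nullary atoms, and some atoms $\mathit{done}_{e,v}(o)$ for its running actions $\mathit{pick}_v(o)$. Ignoring ages, there are $N^{O(m)}2^{O(m^2)}=2^{O(\log^2N)}$ such sub-configurations. Those that are not good form a set of mutexes satisfied by exactly the good configurations. ∎

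### Proof of Theorem 16

*Chains.* Take a closed walk $\ell_1,\dots,\ell_q$ in the link graph with $q\ge2$. Write the atom of $\ell_s$ as $r_s(u_{s-1},u_s,\bar z_s)$, with $u_s$ in the counted position and disjoint tuples $\bar z_s$. Let $F(\bar z,u_0,u_q)$ say that these $q$ atoms hold for some $u_1,\dots,u_{q-1}$. In every layout, $F$ is a partial function of $(\bar z,u_0)$.

Let $J_L$ be a chain of $L$ such segments on distinct objects, all sharing one tuple $\bar z$. Include a few isolated objects for the parameters of an alarm. Consecutive atoms share one object and do not conflict, by the definition of an arc. Any other two atoms share at most objects of $\bar z$, which omit two arguments of each, so they do not conflict either. Thus $J_L$ is legal.

*From Datalog to durative actions.* Let $\Pi$ be a Datalog program with inequalities, whose inputs are the pointers and which has a nullary relation $\mathit{goal}$. Split its rules and derived relations by equality patterns, so that grounding is injective. The derived relations are free.

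Turn each rule into a schema with duration interval $[1,5]$. Its start deletes the derived atoms of its body. Its end requires the whole body and adds the head. The alarm is treated as a rule with body $\mathit{goal}$.

Any derivation can be executed in less than two time units. Start its rule instances in order within the first unit, and end each one unit after its start. All deletions then precede all additions. Hence invariance fails if $\mathit{goal}$ is derivable in some $J_L$.

Suppose instead that $\mathit{goal}$ is not derivable in a layout with at most $N$ objects. Take the basic mutexes and all pairs $\{a,p\}$, where $p$ is an underivable derived atom in the body of the ground action $a$. Starting $a$ deletes $p$. An action that can end has only derivable or true input atoms in its body. It is therefore not an alarm, and it adds a derivable atom. We obtain a certificate of width two and size $|\Pi|N^{O(1)}$.

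All three programs below use parameters $\bar p=(\bar z,x,y)$ and the rules

$$\begin{aligned}
&\mathit{Seg}(\bar p,x),\\
&\mathit{Seg}(\bar p,v)\leftarrow\mathit{Seg}(\bar p,u),\ u\ne y,\ F(\bar z,u,v),\\
&\mathit{Succ}(\bar p,u,v)\leftarrow\mathit{Seg}(\bar p,y),\ \mathit{Seg}(\bar p,u),\ u\ne y,\ F(\bar z,u,v).
\end{aligned}$$

For each $\bar p$, the relation $\mathit{Succ}$ is empty or is the successor relation of a simple path from $x$ to $y$. In $J_L$, the natural choice of $\bar p$ gives a path of length $L$. All arities are bounded in terms of $\mathcal T$.

(1) Use relations $P_0,\dots,P_N$ to derive $\mathit{goal}$ after $N$ successive $\mathit{Succ}$ steps from $x$. This succeeds in $J_N$, but in no layout with at most $N$ objects. The program has $O(N)$ rules, so $\tau(N)\le N^{O(1)}$.

(2) Let $\mathit{Even}(\bar p,u)$ and $\mathit{Odd}(\bar p,u)$ record the parity of the distance from $x$ along $\mathit{Succ}$. Add the rule

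$$\mathit{goal}\leftarrow\mathit{Even}(\bar p,y),\ \mathit{Odd}(\bar p,y).$$

The goal is never derivable, so every instance has a certificate of width two and polynomial size.

In the instance with initial state $J_L$, take the natural $\bar p$. Let $\sigma_L$ consist of the atoms of $J_L$, the atom $\mathit{Even}(\bar p,y)$, and two running actions of age 2: the goal rule for $\bar p$, and an alarm on the isolated objects.

If $L$ is even, start these two actions at time 0 and derive $\mathit{Even}(\bar p,y)$. The configuration at time 2 contains $\sigma_L$, so $\sigma_L$ satisfies every certificate.

If $L$ is odd, execute from $\sigma_L$ a derivation of $\mathit{Odd}(\bar p,y)$. It deletes only derivable atoms, so $\mathit{Even}(\bar p,y)$ survives. The goal rule can then end at age 4 and the alarm at age 5. So $\sigma_L$ satisfies no certificate.

For a lifted certificate, satisfaction by $\sigma_L$ is expressed by one first-order sentence about $J_L$, with constants for $\bar p$ and the isolated objects. These structures are uniformly first-order interpretable in a linear order with $L+1$ elements. No first-order sentence defines the parity of all sufficiently long finite linear orders (Libkin, 2004). Hence no lifted certificate exists.

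(3) Given a two-counter machine, represent counter values by positions on the path, with one relation $Q_s(\bar p,u,v)$ per control state. Increments and decrements follow $\mathit{Succ}$, and a zero test compares with $x$. The halting state derives $\mathit{goal}$.

Every derivation simulates the machine faithfully, and every halting run fits in some $J_L$. If the machine halts, some instance has no certificate. Otherwise every instance has one of width two. Halting from zero counters is undecidable (Minsky, 1967). ∎

### Proof of Theorem 18

*Effectiveness.* To obtain one view of $\sigma'$, it suffices to keep in $\sigma$ the predecessors of its items and the items required by the step. For a delay, these include only the over-all conditions of the actions kept. The layout can be cut down to the closure of the objects involved. By Lemma 12, only boundedly many items and objects need be considered. The same holds for initial views.

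Scale all duration bounds to integers. A *zone* is a conjunction of strict or non-strict integer bounds on ages and on differences of ages. Finite unions of zones are effectively closed under Boolean operations, projection, delay and the insertion of an age 0 (see Alur and Dill, 1994). Ages are bounded, so there are only finitely many such sets for each view. The iteration is therefore effective and terminates.

*Soundness.* A configuration satisfies the output exactly when all its views are in $V$. Steps 1, 2 and 3 give (C1), (C2) and (C3), respectively.

*Completeness.* Suppose that every instance has a certificate of width at most $w$. Merge mutexes with the same items by uniting their sets of ages. The resulting certificates have polynomial size, so Theorem 13 gives a lifted certificate of width at most $w$.

Its guards depend only on the closure of the objects of each mutex. It therefore makes sense to say that a view satisfies it, and a configuration satisfies it exactly when all its views do. By (C1), (C2) and induction, every view in $V$ satisfies it. By (C3), no view in $V$ has two conflicting items. ∎
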